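# The Gap of Coreset SVRG Is of Fourth Order on Smooth Distributions: Exact Limit and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Coreset SVRG (CSVRG) trains a sparse kernel machine by moving each gradient to the nearest core point of a $\delta$-coverage. Tan, Zhang, and Wang (2019) proved linear convergence up to a gap of $O(\delta)$ and asked how this gap can be reduced. We study it for the Gaussian kernel, the ODM and squared hinge losses, and $m$ i.i.d. examples in $[0,1]^d$, with the dimension and hyperparameters fixed. If the class densities have bounded variation and $m\ge\delta^{-d-1}$, the unmodified algorithm has expected gap $O(\delta^4)$. If they are Lipschitz on $\mathbb R^d$ and $m\delta^{d+1}\to\infty$, the gap divided by $\delta^4$ has an explicit limit as $\delta\to0$, which is positive unless the class densities coincide. Two lower bounds show that the exponent survives changes to the coreset. For large samples, any scheme that replaces features by convex combinations of $r$ core features, without reading the labels, has expected gap $\Omega(r^{-4/d})$ on one of $d+2$ fixed smooth distributions. On another smooth distribution, every $\delta$-coverage of size $O(\delta^{-d})$ leaves a gap $\Omega(\delta^4)$ under the nearest-point rule, even if it is chosen using the labels.

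## Introduction

The solution of a kernel machine may involve every training example, which makes both training and prediction expensive. Coreset approximation limits this cost by covering the data with balls of diameter $\delta$ and crediting each update to a nearby center. This idea underlies quantized kernel LMS (Chen et al. 2012) and the Approximation Vector Machine (AVM) (Le et al. 2017). Tan, Zhang, and Wang (2019) combined it with SVRG (Johnson and Zhang 2013) and applied the resulting method, CSVRG, to the Optimal Margin Distribution Machine (ODM).

The approximation leaves a gap in the objective value. The analyses of AVM and CSVRG bound it by $O(\delta)$. General results on biased SGD give an error floor quadratic in the bias, here $O(\delta^2)$, and that is tight for arbitrary biases (Ajalloeian and Stich 2020). Work on mismatched adjoints likewise bounds the displacement of the solution linearly in the mismatch (Lorenz and Schneppe 2022). These bounds do not use cancellation between the errors of different examples. Lower bounds for kernel learning, such as those of Cesa-Bianchi, Mansour, and Shamir (2015), restrict the number of kernel evaluations or the rank, and do not determine this gap.

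Cancellation is known in two related settings. Quantization gives second-order cubature when every center is the centroid of its cell (Pagès 1998). Nearest-neighbor matching has second-order bias for i.i.d. reference points, because the direction to the nearest one is almost symmetric (Abadie and Imbens 2006; Viel, Truquet, and Yamane 2025). The core points of CSVRG are neither centroids nor independent, and they are selected from the very sample that they approximate.

**Our contributions** We consider the Gaussian kernel and i.i.d. data in $[0,1]^d$, keep $d$ and the hyperparameters fixed, and take $\delta$ small. The loss is that of ODM or the squared hinge unless we say otherwise.

- For class densities of bounded variation and $m\ge\delta^{-d-1}$, CSVRG converges linearly to an expected gap of $O(\delta^4)$ (Theorem 4). Accuracy $\varepsilon$ therefore needs $O(\varepsilon^{-d/4})$ core points, where the original bound gives $O(\varepsilon^{-d})$. Online AVM has a gap of the same order, also for the hinge loss (Theorem 5).
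- For Lipschitz class densities and $m\delta^{d+1}\to\infty$, we find the leading term of the gap (Theorem 7). It is determined by the Laplacian of the optimal decision function and a constant from random sequential packing.
- For $m\ge Cr^{1+1/d}$, no label-blind convex assignment to $r$ core points improves on the order $r^{-4/d}$ in the worst case over $d+2$ smooth distributions (Theorem 9). CSVRG attains this order.
- Under the nearest-point rule and for large $m$, a single smooth distribution forces a gap of $\Omega(\delta^4)$ for all $\delta$-coverages with $O(\delta^{-d})$ points, including label-aware ones (Theorem 10).

The upper bounds rest on a classical fact: the vector from the nearest core point to $x$ is the gradient of half the squared distance to the coreset. Integration by parts then removes the first-order error for every coreset. Theorem 9 adapts the test-function argument of Korovkin (1960) for the saturation of positive operators.

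**Paper outline** We first fix the setting and reduce the gap to the norm of one bias vector. Next we prove the upper bounds and compute the exact limit. We finish with the two lower bounds.

## Preliminaries

### Notations

The examples $(x_i,y_i)$, $1\le i\le m$, are drawn i.i.d. from a distribution $\mathcal D$ on $[0,1]^d\times\{\pm1\}$. When they exist, the *class densities* $p_\pm$ are the densities of the measures $\mathcal D(\cdot\times\{\pm1\})$ on $\mathbb R^d$, and $p=p_++p_-$. We measure regularity by
$$\omega(\delta)=\sup_{|v|\le\delta}\|\mathrm{Law}(x+v,y)-\mathrm{Law}(x,y)\|_{TV},$$
where the norm is the total mass of the absolute value. Class densities of bounded variation satisfy $\omega(\delta)\le V\delta$ for some $V$. One example is the uniform distribution on the cube, labeled by a half-space.

The kernel is $K(x,x')=e^{-\gamma|x-x'|^2}$ on $\mathbb R^d$, with RKHS $\mathbb H$ and feature map $\phi$. We write $w(x)=\langle w,\phi(x)\rangle$ and use the following standard facts (see Steinwart, Hush, and Scovel 2006).

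- The map $\phi$ is smooth, each of its derivatives has constant norm, and $\|\phi(x)-\phi(x')\|\le\sqrt{2\gamma}\,|x-x'|$.
- Every $w\in\mathbb H$ is real analytic and vanishes at infinity. Every polynomial times $e^{-\gamma|x|^2}$ belongs to $\mathbb H$.
- Along any line with unit-speed parameter $t$, a function $w\in\mathbb H$ equals $e^{-\gamma t^2}\sum_k a_k(2\gamma)^{k/2}t^k/\sqrt{k!}$, where $\sum_k a_k^2\le\|w\|^2$.

The letters $C$, $\kappa$ and $\delta_0\le1$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on $d$, $\gamma$ and the parameters $\lambda,\theta,\mu,R$ below.

### Constructing Coreset

Put $h=\delta/2$. We use the construction that Tan, Zhang, and Wang (2019) take from Le et al. (2017).

**Definition 1** (online coreset). *Scan $x_1,\dots,x_m$ in order. Add $x_t$ to the coreset $\mathcal C$ if its distance from every earlier core point exceeds $h$.*

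A volume argument gives $|\mathcal C|\le N:=C\delta^{-d}$.

For any finite set $\mathcal C$, let $c(x)$ be its point nearest to $x$, with ties broken by index. Define
$$D(x)=(c(x)-x)\,\mathbb I\{\operatorname{dist}(x,\mathcal C)\le h\},\qquad u(x)=\tfrac12\min\{\operatorname{dist}(x,\mathcal C),h\}^2,$$
with $D=0$ if $\mathcal C$ is empty. The function $u$ is Lipschitz, and
$$0\le u\le h^2/2,\qquad \nabla u=-D\quad\text{almost everywhere}.\tag{1}$$

### Formulation

For $\theta\in[0,1)$ and $\mu\in[0,1]$, let
$$\ell(z)=\frac{(1-\theta-z)_+^2+\mu(z-1-\theta)_+^2}{(1-\theta)^2}.$$
This is the ODM loss when $\mu>0$ and the squared hinge loss when $\theta=\mu=0$. Its derivative is Lipschitz with constant $\beta=2/(1-\theta)^2$. The training and population objectives are
$$f(w)=\tfrac12\|w\|^2+\frac\lambda m\sum_i\ell(y_iw(x_i)),\qquad f_{\mathcal D}(w)=\tfrac12\|w\|^2+\lambda\,\mathbb E\,\ell(yw(x)).$$
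Both are 1-strongly convex and $L$-smooth, where $L=1+\lambda\beta$. Their minimizers are $w^*$ and $w^\circ$, respectively.

Since $-z\ell'(z)\le1/2$, the optimality conditions give $\|w^*\|^2,\|w^\circ\|^2\le\lambda/2$. Also, $\nabla f(w^\circ)$ is an average of bounded, centered i.i.d. vectors. Strong convexity therefore gives
$$\|w^*-w^\circ\|\le\|\nabla f(w^\circ)\|,\qquad \mathbb E\|w^*-w^\circ\|^2\le C/m.\tag{2}$$

## The Optimization Method and Its Gap

### Optimization Algorithm

Write $\alpha(w;x,y)=y\ell'(yw(x))$ and $\alpha_i(w)=\alpha(w;x_i,y_i)$. Given surrogates $z_i$ for $\phi(x_i)$ with $\|z_i\|\le1$, put
$$F_i(w)=w+\lambda\alpha_i(w)z_i,\qquad F=\frac1m\sum_iF_i.$$
Start from $\widetilde w_0=0$. Stage $s$ sets $w_0=\widetilde w_{s-1}$. For $t=1,\dots,T$ it draws $i$ uniformly and computes
$$v_t=F_i(w_{t-1})-F_i(w_0)+F(w_0),\qquad w_t=\Pi(w_{t-1}-\eta v_t).\tag{3}$$
It then draws $\widetilde w_s$ uniformly from $w_0,\dots,w_{T-1}$. Here $\Pi$ projects onto the ball of a fixed radius $R>\sqrt{\lambda/2}$ about the origin. The radii of Tan, Zhang, and Wang (2019) meet this condition for ODM, and for the squared hinge loss when $\lambda>1/2$.

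By *CSVRG* we mean (3) with the online coreset, $z_i=\phi(c(x_i))$, and parameters satisfying
$$0<\eta<\frac1{4L},\qquad \rho:=\frac1{\eta(1-4L\eta)T}+\frac{4L\eta}{1-4L\eta}<1.$$
This is their Algorithm 1 with option II, under the condition of their Theorem 8. Our lower bounds allow other surrogates and parameters.

### Reduction to the Bias

Let $\mathbb E_a$ average over the random choices in (3) only. Define the *gap* and the *bias* by
$$\Gamma=\limsup_{s\to\infty}\mathbb E_af(\widetilde w_s)-f(w^*),\qquad b=F(w^*)=\frac\lambda m\sum_i\alpha_i(w^*)(z_i-\phi(x_i)).$$
Let $b^\circ$ denote the last sum with $w^\circ$ in place of $w^*$.

**Lemma 1.** *The following hold for every training set.*

*(i) For all surrogates, all $\eta>0$ and all $T\ge2$, we have $\Gamma\ge\kappa\|b\|^2$.*

*(ii) For CSVRG with $\delta\le\delta_0$, the map $F$ has a unique zero $\hat w$, and*
$$\|\hat w-w^*\|\le2\|b\|,\qquad \mathbb E_a\|\widetilde w_s-\hat w\|^2\le C\rho^s.$$
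*Consequently $\Gamma=f(\hat w)-f(w^*)$ and $\mathbb E_af(\widetilde w_s)-f(w^*)\le C(\rho^s+\|b\|^2)$.*

*Proof.* (i) The conditional mean of $v_t$ is $F(w_{t-1})$, which is within $L\|w_{t-1}-w^*\|$ of $b$. The projection moves its argument by at most $\eta\|v_t\|\le C\eta$. It acts only when $\|w_t\|=R$, and then $\|w_t-w^*\|\ge R-\sqrt{\lambda/2}$. Thus it always moves its argument by at most $C\eta\|w_t-w^*\|$. For $0\le t<T$ we obtain
$$\|\mathbb E_aw_t-\mathbb E_aw_0+t\eta b\|\le C\eta\sum_{j=0}^{T-1}\mathbb E_a\|w_j-w^*\|=C\eta T\,\mathbb E_a\|\widetilde w_s-w^*\|.$$
Averaging over $t$ gives the same bound for $\|\mathbb E_a\widetilde w_s-\mathbb E_a\widetilde w_{s-1}+\frac{T-1}2\eta b\|$. Now average over $s$. The first two terms telescope and the snapshots are bounded, so $\|b\|\le C\limsup_s\mathbb E_a\|\widetilde w_s-w^*\|$. Strong convexity and Jensen's inequality finish the proof.

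(ii) We follow the usual SVRG argument, which extends to monotone operators (Palaniappan and Bach 2016). For $w,w'\in\mathbb H$, put $e=w-w'$, $\zeta_i=\alpha_i(w)-\alpha_i(w')$ and
$$Q(w,w')=\|e\|^2+\frac\lambda{\beta m}\sum_i\zeta_i^2.$$
Since $\ell'$ is nondecreasing and $\beta$-Lipschitz, $\zeta_ie(x_i)\ge\zeta_i^2/\beta$. Also $\|z_i-\phi(x_i)\|\le(\lambda\beta)^{-1/2}$ for $\delta\le\delta_0$. Therefore
$$\langle F(w)-F(w'),e\rangle\ge Q-\frac1m\sum_i\sqrt{\lambda/\beta}\,|\zeta_i|\,\|e\|\ge Q/2.$$
So $F$ is strongly monotone and Lipschitz, and has a unique zero $\hat w$. Taking $(w,w')=(w^*,\hat w)$ gives $\|\hat w-w^*\|\le2\|b\|\le C\delta$. In particular, $\|\hat w\|\le R$ for $\delta\le\delta_0$.

Write $Q(w)=Q(w,\hat w)$. Cauchy–Schwarz gives $\frac1m\sum_i\|F_i(w)-F_i(\hat w)\|^2\le LQ(w)$. The vector $v_t$ is $F_i(w_{t-1})-F_i(\hat w)$ minus the centered version of $F_i(w_0)-F_i(\hat w)$. Its conditional second moment is thus at most $2L(Q(w_{t-1})+Q(w_0))$. Conditionally on the past,
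$$\mathbb E_a\|w_t-\hat w\|^2\le\|w_{t-1}-\hat w\|^2-\eta(1-2L\eta)Q(w_{t-1})+2L\eta^2Q(w_0).$$
Summing over one stage yields
$$\eta(1-2L\eta)T\,\mathbb E_aQ(\widetilde w_s)\le(1+2L\eta^2T)\,\mathbb E_aQ(\widetilde w_{s-1}).$$
The contraction factor is at most $\rho$, and $Q(0)\le LR^2$. The remaining claims follow from the smoothness of $f$. □

**Remark 1.** No exponent above two holds for all training sets. Take two points at distance $h$ with opposite labels. Then $\|w^*\|\le\|\nabla f(0)\|=O(\delta)$, so $|\alpha_2(w^*)|$ is bounded away from zero for small $\delta$. Since $b=\frac\lambda2\alpha_2(w^*)(\phi(x_1)-\phi(x_2))$, Lemma 1 gives $\Gamma\ge\kappa\delta^2$. Some regularity of the data is therefore needed.

## Convergence Analysis

### Second-Order Approximation Error

The population version of the bias is
$$B(w,\mathcal C)=\lambda\int\alpha(w;x,y)\,[\phi(x+D(x))-\phi(x)]\,d\mathcal D(x,y).$$

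**Lemma 2.** *For every $\mathcal D$, every finite $\mathcal C$, $\delta\le1$ and $\|w\|\le R$,*
$$\|B(w,\mathcal C)\|\le C\delta(\delta+\omega(\delta)).$$
*This also holds for the hinge loss, where $\alpha(w;x,y)=-y\,\mathbb I\{yw(x)\le1\}$.*

*Proof.* We first show that $\alpha(w;\cdot,y)$ has variation at most $C$ on every axis-parallel segment in $[-1,2]^d$. For the smooth losses it is Lipschitz, so this is immediate.

For the hinge loss, let $W(t)$ be the restriction of $yw$ to the line, where $t$ is the varying coordinate. It suffices to bound the number of zeros of $W-1$ in $[-1,2]$. The series for $W$ and Cauchy–Schwarz show that $W$ is entire, with $|W(t)|\le Re^{2\gamma(\operatorname{Im}t)^2}$.

Take $n=\lceil8R^2\rceil$ and $t_k=k/\sqrt\gamma$ for $1\le k\le n$. The Gram matrix of these points has norm at most $1+2\sum_{k\ge1}e^{-k^2}<2$. Hence $\sum_kW(t_k)^2\le2R^2$, and $|W(t_k)-1|\ge1/2$ for some $k$. Put $M=2+n/\sqrt\gamma$. By Jensen's formula, $W-1$ has at most $\log_2(2+2Re^{8\gamma M^2})$ zeros within distance $M$ of this $t_k$. That disc contains $[-1,2]$, which proves the claim.

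Next we smooth the distribution. Fix a smooth probability density $\chi$ supported in the unit ball, and let $\chi_\delta=\delta^{-d}\chi(\cdot/\delta)$. Let $q_y$ be the convolution of $\mathcal D(\cdot\times\{y\})$ with $\chi_\delta$. It is supported in $[-1,2]^d$. The smoothed distribution is an average of translates of $\mathcal D$, so it is within $\omega(\delta)$ of $\mathcal D$. Because $\int\partial_j\chi_\delta=0$, we also have
$$\sum_y\|\partial_jq_y\|_{L^1}\le\omega(\delta)\|\partial_j\chi_\delta\|_{L^1}\le C\omega(\delta)/\delta.\tag{4}$$

Fix a unit vector $\psi\in\mathbb H$. The integrand of $\langle B,\psi\rangle$ is $O(\delta)$, so smoothing changes the integral by $O(\delta\omega(\delta))$. Taylor's formula and (1) give
$$\langle B,\psi\rangle=-\lambda\sum_{y,j}\int(\alpha\,q_y\,\partial_j\psi)\,\partial_ju\,dx+O(\delta^2+\delta\omega(\delta)).$$
On a line in direction $j$, the factor $\alpha\,\partial_j\psi$ has supremum and variation at most $C$ on $[-1,2]$. The supremum and variation of $q_y$ are both at most $\int|\partial_jq_y|\,dx_j$. Integration by parts therefore bounds the integral along this line by $Ch^2\int|\partial_jq_y|\,dx_j$. Integrating over the other coordinates and applying (4) completes the proof. □

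The coreset depends on the sample, so passing from $B$ to $b$ requires a separate argument.

**Lemma 3.** *For every $\mathcal D$ and $\delta\le1$, the online coreset satisfies*
$$\mathbb E\|b-B(w^\circ,\mathcal C)\|^2\le C\delta^2\Big(\frac1m+\frac{N^2}{m^2}\Big).$$

*Proof.* We have $\|b-b^\circ\|\le C\delta\|w^*-w^\circ\|$, so by (2) it suffices to treat $b^\circ$. This is the sample mean of
$$\xi(x,y)=\lambda\alpha(w^\circ;x,y)[\phi(x+D(x))-\phi(x)],$$
a function bounded by $C\delta$ whose $\mathcal D$-integral is $B(w^\circ,\mathcal C)$.

Let $U_t$ be the union of the closed balls of radius $h$ about the core points created before step $t$. Put $\pi_t=\mathcal D(x\notin U_t)$. Let $\mathcal G$ be generated by the set $I$ of indices that create core points and by the examples at those indices. It determines $\xi$ and every $U_t$.

Given $\mathcal G$, the only constraint on an example with $t\notin I$ is $x_t\in U_t$. These examples are therefore conditionally independent, with laws $\mathcal D(\cdot\mid x\in U_t)$. Such a law is at distance $2\pi_t$ from $\mathcal D$. It follows that the conditional variance of $b^\circ$ is at most $C\delta^2/m$, and
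$$\|\mathbb E[b^\circ\mid\mathcal G]-B(w^\circ,\mathcal C)\|\le\frac{C\delta}m\Big(N+\sum_t\pi_t\Big).$$

Given the first $t-1$ examples, the mean of $\sum_{t'\ge t}\pi_{t'}$ is the expected number of core points still to be created, which is at most $N$. Thus
$$\mathbb E\Big(\sum_t\pi_t\Big)^2\le2\,\mathbb E\sum_t\pi_t\sum_{t'\ge t}\pi_{t'}\le2N\,\mathbb E\sum_t\pi_t\le2N^2.\qquad\square$$

### Linear Convergence to a Fourth-Order Gap

**Theorem 4.** *For every $\mathcal D$ and $\delta\le\delta_0$, CSVRG satisfies*
$$\mathbb E[f(\widetilde w_s)-f(w^*)]\le C\rho^s+C\delta^2\Big(\delta^2+\omega(\delta)^2+\frac1m+\frac1{(m\delta^d)^2}\Big).$$
*If $\omega(\delta)\le V\delta$ and $m\ge\delta^{-d-1}$, the right side is at most $C\rho^s+C(1+V^2)\delta^4$.*

*Proof.* Apply Lemma 1(ii), and bound $\mathbb E\|b\|^2$ by Lemmas 2 and 3. For the last claim, note that $\delta^{d+1}\le\delta^2$. □

When there are about $\delta^{-d}$ cells, the sample size condition asks for about $1/\delta$ examples per cell on average.

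Lemma 2 also applies to online AVM with the approximation made in every round. In our scaling, round $t$ draws a fresh example, updates the coreset as in Definition 1, and sets
$$w_{t+1}=\Pi\Big(w_t-\tfrac1t\big[w_t+\lambda\alpha(w_t;x_t,y_t)\phi(c(x_t))\big]\Big),\qquad w_1=0.$$
For the hinge loss we take $R=\lambda$. Then $\|w^\circ\|\le R$ and the projection never acts.

**Theorem 5.** *For the hinge, squared hinge or ODM loss, every $\mathcal D$ and $\delta\le1$, the average $\bar w_n$ of the AVM iterates $w_1,\dots,w_n$ satisfies*
$$\mathbb Ef_{\mathcal D}(\bar w_n)-f_{\mathcal D}(w^\circ)\le\frac{C(1+\log n)}n+C\delta^2(\delta+\omega(\delta))^2.$$

*Proof.* An uncovered example becomes its own core point and causes no error. Given the past, the update direction therefore has mean $g_t+B(w_t,\mathcal C_{t-1})$. Here $g_t\in\partial f_{\mathcal D}(w_t)$, and $\mathcal C_{t-1}$ is the coreset before round $t$.

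Let $\bar B$ be the bound in Lemma 2. Put $e_t=w_t-w^\circ$ and $E_t=f_{\mathcal D}(w_t)-f_{\mathcal D}(w^\circ)$. Strong convexity gives
$$\langle g_t,e_t\rangle\ge E_t+\tfrac12\|e_t\|^2,\qquad \bar B\|e_t\|\le\bar B^2+\tfrac14\|e_t\|^2\le\bar B^2+\tfrac12E_t.$$
The update directions are bounded, so expanding $\|e_{t+1}\|^2$ yields
$$\mathbb EE_t\le(t-1)\,\mathbb E\|e_t\|^2-t\,\mathbb E\|e_{t+1}\|^2+2\bar B^2+C/t.$$
Sum over $t$ and use convexity. □

## The Exact Gap

In this section $\mathcal D$ is fixed and its class densities are Lipschitz on $\mathbb R^d$. Constants may depend on $\mathcal D$.

### Local Limit of the Coreset

Definition 1 is an instance of random sequential packing (Rényi 1958; Penrose 2001). In the homogeneous version, points arrive according to a Poisson process of constant intensity on $\mathbb R^d\times[0,\infty)$. A point is accepted if no earlier accepted point lies within distance 1. The proof below recalls why this is well defined.

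Let $Z$ be the accepted point nearest to the origin. Almost surely it is unique and $0<|Z|\le1$. Its law is invariant under orthogonal maps. It does not depend on the intensity, which only rescales time. Thus
$$\sigma_d:=\mathbb E|Z|^2\in(0,1],\qquad \mathbb E\,ZZ^\top=\frac{\sigma_d}d\,I.$$

**Lemma 6.** *Let $\delta\to0$ and $m\delta^d\to\infty$. Fix $x\ne x'$ with $p(x),p(x')>0$. Then both points are within $h$ of the online coreset with probability tending to one, and $(D(x)/h,D(x')/h)$ converges in law to two independent copies of $Z$.*

*Proof.* Extend the sample to an infinite sequence whose members arrive at the times of an independent Poisson process of rate $h^{-d}$. In the coordinates $z=(\cdot-x)/h$, the arrivals form a Poisson process of intensity $p(x+hz)\,dz\,dt$, and the exclusion distance is 1.

Fix a time $t_0$. Call the set of points accepted in $\{|z|\le2\}$ by that time the *record*. The record is *complete* if the closed unit balls about its points cover $\{|z|\le1\}$. In that case the origin is covered and no later arrival in $\{|z|\le1\}$ is accepted. A complete record therefore determines the nearest accepted point at all later times.

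We localize the record by the standard chain argument (Penrose 2001). A chain is a sequence of arrivals that starts in $\{|z|\le2\}\times[0,t_0]$, has decreasing times, and has consecutive distances at most 1. For any intensity bounded by $\|p\|_\infty$, the expected number of chains with $n$ members is at most $(Ct_0)^n/n!$. So each acceptance depends on finitely many earlier arrivals, and the homogeneous process is well defined. Moreover, outside an event of that probability, the record is a fixed function of the arrivals in the window $\{|z|\le n+1\}\times[0,t_0]$.

In the homogeneous process, the record is almost surely complete for large $t_0$. Indeed, only finitely many points are ever accepted in $\{|z|\le2\}$. If their balls failed to cover $\{|z|\le1\}$, the uncovered part would contain a ball with rational center and radius. Every such ball almost surely receives an arrival. That arrival would be accepted, which is a contradiction.

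On a fixed window, $p(x+hz)\to p(x)$ uniformly, so the arrivals converge in total variation to a homogeneous process. The windows about $x$ and $x'$ are eventually disjoint, so their arrivals are independent. Since $mh^d\to\infty$, fewer than $m$ examples arrive by time $t_0$ with probability tending to one. Let $\delta\to0$, then $n\to\infty$, and then $t_0\to\infty$. □

### The Leading Term

Let $\Delta$ denote the Laplacian, and write $(z\otimes z')e=\langle z',e\rangle z$. Define
$$J=I+\lambda\,\mathbb E\big[\ell''(yw^\circ(x))\,\phi(x)\otimes\phi(x)\big].$$
The function $\ell''$ is piecewise constant, with jumps only at $1\pm\theta\ne0$. Since $w^\circ$ is analytic and vanishes at infinity, its nonzero level sets are null. Thus $J$ is well defined, and $I\preceq J\preceq LI$.

**Theorem 7.** *Assume that $p_+$ and $p_-$ are Lipschitz on $\mathbb R^d$. If $\delta\to0$ and $m\delta^{d+1}\to\infty$, then the gap of CSVRG satisfies*
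$$\frac\Gamma{\delta^4}\longrightarrow\frac{\sigma_d^2}{128\,d^2}\,\big\langle\Delta w^\circ,J^{-1}\Delta w^\circ\big\rangle$$
*in probability and in mean. The limit is positive unless $p_+=p_-$.*

*Proof.* Put $g(x)=\sum_y\alpha(w^\circ;x,y)p_y(x)$. This function is Lipschitz and compactly supported. Both $g$ and $\nabla g$ vanish almost everywhere on $\{p=0\}$. The optimality of $w^\circ$ and the identity $\Delta_xK=\Delta_{x'}K$ give
$$w^\circ=-\lambda\int g\,\phi\,dx,\qquad \Delta w^\circ=-\lambda\int g\,\Delta\phi\,dx\in\mathbb H.\tag{5}$$

First we find the limit of the bias. A second-order Taylor expansion, followed by integration by parts using (1), gives
$$B(w^\circ,\mathcal C)=\lambda\int\Big[u\operatorname{div}(g\nabla\phi)+\frac g2\sum_{j,k}D_jD_k\,\partial_j\partial_k\phi\Big]dx+O(h^3).\tag{6}$$
Let $X(x)$ be one of the bounded random fields $u/h^2-\sigma_d/2$ and $D_jD_k/h^2-\mathbb I\{j=k\}\sigma_d/d$. Lemma 6 gives $\mathbb E[X(x)X(x')]\to0$ for distinct $x,x'\in\{p>0\}$. Let $\Psi$ be any bounded $\mathbb H$-valued function that vanishes almost everywhere on $\{p=0\}$. By dominated convergence,
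$$\mathbb E\Big\|\int X\Psi\,dx\Big\|^2=\iint\mathbb E[X(x)X(x')]\,\langle\Psi(x),\Psi(x')\rangle\,dx\,dx'\to0.$$
Apply this to each term of (6). Since $\int\operatorname{div}(g\nabla\phi)\,dx=0$, we obtain $B/h^2\to\frac{\lambda\sigma_d}{2d}\int g\,\Delta\phi\,dx$ in mean square. The bound in Lemma 3 is $o(\delta^4)$. Using (5) and $h=\delta/2$, we conclude that
$$\frac b{\delta^2}\longrightarrow-\frac{\sigma_d}{8d}\,\Delta w^\circ\quad\text{in mean square}.\tag{7}$$

Second we linearize. Put $e=\hat w-w^*$. The equations $F(\hat w)=0$ and $\nabla f(w^*)=0$ give $J_1e=-b$ and $\Gamma=\frac12\langle e,J_2e\rangle$, where
$$J_1=I+\frac\lambda m\sum_i\beta_i\,z_i\otimes\phi(x_i),\qquad J_2=I+\frac\lambda m\sum_i\beta_i'\,\phi(x_i)\otimes\phi(x_i).$$
Here $\beta_i,\beta_i'\in[0,\beta]$ are weighted averages of $\ell''$ between $y_iw^*(x_i)$ and $y_i\hat w(x_i)$.

By (2) and Lemma 1, both $w^*$ and $\hat w$ tend to $w^\circ$ in probability. When both are within $\varepsilon$ of $w^\circ$, we have $\beta_i=\beta_i'=\ell''(y_iw^\circ(x_i))$ unless $y_iw^\circ(x_i)$ is within $\varepsilon$ of $1\pm\theta$. The expected fraction of such indices tends to zero with $\varepsilon$. Also $\|z_i-\phi(x_i)\|\le C\delta$. The law of large numbers in Hilbert–Schmidt norm now gives $J_1,J_2\to J$ in operator norm, in probability. Hence
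$$\Gamma=\tfrac12\langle b,J^{-1}b\rangle+o_P(1)\,\|b\|^2,$$
and (7) gives the stated limit in probability. Since $\Gamma\le C\|b\|^2$, (7) also makes $\Gamma/\delta^4$ uniformly integrable, so the convergence holds in mean.

Finally, suppose that the limit is zero. Then $w^\circ$ is harmonic and vanishes at infinity, so $w^\circ=0$. By (5), the Gaussian convolution of $g=\ell'(0)(p_+-p_-)$ is then zero. Taking Fourier transforms gives $p_+=p_-$. □

Thus the exponent four is exact for every distribution with Lipschitz class densities, except when the label is a fair coin independent of the instance.

## Lower Bounds

We now show that the exponent persists for other coresets. Fix a smooth probability density $p$ on $\mathbb R^d$ that is supported in the cube.

### Hard Distributions

**Lemma 8.** *For every smooth $G:\mathbb R^d\to\mathbb R$ there are $\tau_G>0$ and a distribution $\mathcal D_G$, with marginal density $p$ and smooth class densities, such that $\mathbb E[\alpha(w^\circ;x,y)\mid x]=\tau_GG(x)$.*

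*Proof.* Put $w=-\lambda\tau\int G\phi\,p\,dx$. For small $\tau>0$ we have $|w(x)|\le1-\theta$ everywhere, and we may define the labels by
$$\mathbb E[y\mid x]=\frac{w(x)-\tau G(x)/\beta}{1-\theta}\in[-1,1],\qquad x\in[0,1]^d.$$
In this range $\alpha(w;x,y)=\beta(w(x)-(1-\theta)y)$, whose conditional mean is $\tau G(x)$. Hence $\nabla f_{\mathcal D}(w)=0$, and $w=w^\circ$. □

### Label-Blind Schemes

**Definition 2** (label-blind convex scheme). *Such a scheme reads $x_1,\dots,x_m$ and may use independent randomness. It returns core points $c_1,\dots,c_r\in[0,1]^d$ and weights $a_{ik}\ge0$ with $\sum_ka_{ik}=1$. Its surrogates are $z_i=\sum_ka_{ik}\phi(c_k)$.*

This covers the online coreset, grids and $k$-means centroids, with hard assignments, averages over several neighbors, or barycentric weights.

**Theorem 9.** *There are $d+2$ distributions with smooth class densities and a common marginal that have the following property. If $m\ge\max\{2r,Cr^{2/d}\}$, then every label-blind convex scheme with $r$ core points satisfies*
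$$\mathbb E\,\Gamma\ge\kappa\,r^{-4/d}$$
*on at least one of them, for all $\eta>0$ and $T\ge2$.*

*Proof.* Use $\mathcal D_G$, where $G$ ranges over the constant $1$, the $d$ coordinate functions, and $|x|^2$. The joint law of the instances, core points and weights is the same for all of them. Define the distortion
$$\mathcal E=\frac1m\sum_{i,k}a_{ik}|x_i-c_k|^2.$$

First we bound $\mathbb E\mathcal E$ from below. Choose $\varepsilon$ so that a ball of radius $2\varepsilon$ has volume $1/(4r\|p\|_\infty)$. Let $n$ be the number of instances within $\varepsilon$ of a core point. By Cauchy–Schwarz, at least $n^2/r$ ordered pairs $(i,j)$, including those with $i=j$, satisfy $|x_i-x_j|\le2\varepsilon$. The expected number of such pairs is at most $m+m^2/(4r)$. Hence $\mathbb E(n/m)^2\le3/4$, and
$$\mathbb E\mathcal E\ge(1-\sqrt3/2)\,\varepsilon^2\ge\kappa r^{-2/d}.\tag{8}$$

Second, let $b_G$ be the bias under $\mathcal D_G$. Given the instances and the output of the scheme, the labels are independent, and $b^\circ$ has mean
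$$\bar b_G=\frac{\lambda\tau_G}m\sum_iG(x_i)(z_i-\phi(x_i)).$$
Convexity gives $\frac1m\sum_i\|z_i-\phi(x_i)\|^2\le2\gamma\mathcal E$. So the conditional variance of $b^\circ$ is at most $C\mathcal E/m$, and $\|b_G-b^\circ\|\le C\sqrt{\mathcal E}\,\|w^*-w^\circ\|$. Together with (2), this gives
$$\mathbb E\|b_G-\bar b_G\|\le C\sqrt{\mathbb E\mathcal E/m}.\tag{9}$$

Third, expanding the square $|x-c|^2$ produces fixed functions $\psi_G\in\mathbb H$ such that
$$\sum_GG(x)\psi_G(c)=|x-c|^2e^{-\gamma|c|^2}.$$
The right side vanishes at $c=x$. Consequently
$$\sum_G\frac{\langle\bar b_G,\psi_G\rangle}{\lambda\tau_G}=\frac1m\sum_{i,k}a_{ik}|x_i-c_k|^2e^{-\gamma|c_k|^2}\ge e^{-\gamma d}\mathcal E.$$
Taking expectations and using (9), we find a $G$ with
$$\mathbb E\|b_G\|\ge\kappa\,\mathbb E\mathcal E-C\sqrt{\mathbb E\mathcal E/m}.$$
By (8) and the assumption on $m$, the second term is at most half of the first. Lemma 1(i), Jensen's inequality and (8) complete the proof. □

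For large $r$, take $\delta=Cr^{-1/d}$, so that the online coreset has at most $r$ points. If $m\ge Cr^{1+1/d}$, Theorem 4 gives an expected gap of $O(r^{-4/d})$ on all $d+2$ distributions. CSVRG is therefore optimal in order among label-blind convex schemes.

**Remark 2.** The obstruction comes from the convex weights, since models of the same size can be far more accurate. Tensor-product Chebyshev interpolation of the entire map $\phi$ at $r=n^d$ nodes uses signed weights and has uniform error $O(e^{-n})$ on the cube. The span of these core features thus contains a model whose objective is within $O(e^{-2n})$ of $f(w^*)$.

### Label-Aware Coverages

The next bound uses one distribution and allows the core points to depend on the labels.

**Theorem 10.** *For every $A>0$ there are a distribution with smooth class densities and constants $\kappa,\delta_0>0$, depending also on $A$, with the following property. Fix $\delta\le\delta_0$. Almost surely, for all sufficiently large $m$,*
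$$\Gamma\ge\kappa\delta^4$$
*holds simultaneously for all sets $\mathcal C\subset\mathbb R^d$ of at most $A\delta^{-d}$ points that have a point within $\delta/2$ of each $x_i$. Here $z_i=\phi(c(x_i))$, and $\eta>0$ and $T\ge2$ are arbitrary.*

*Proof.* Let $t\ge1$ be a constant to be chosen. Put $\psi=\phi((t,0,\dots,0))$ and $G=1/\psi$, and use $\mathcal D_G$.

We first reduce to the population. Each cell $P_k=\{x:c(x)=c_k,\ |x-c_k|\le h\}$ is the intersection of a ball with at most $A\delta^{-d}$ half-spaces. For fixed $\delta$, such sets form a class of finite VC dimension. The strong law holds uniformly over the indicators of such a class, also after multiplication by a fixed bounded function (van der Vaart and Wellner 1996). Apply it with the multipliers $1$, $\alpha(w^\circ;\cdot)$ and $\alpha(w^\circ;\cdot)\psi$, and sum over the cells. Also $w^*\to w^\circ$ almost surely, by (2) and the strong law. Almost surely and uniformly over the admissible sets $\mathcal C$, we obtain
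$$\int_{\cup_kP_k}p\,dx\to1,\qquad \langle b-B(w^\circ,\mathcal C),\psi\rangle\to0.\tag{10}$$

Take $m$ so large that the first quantity is at least $3/4$. Put $\nu=1/(4A\|p\|_\infty)$. The points of one cell with $|D_1|\le\nu h$ lie in a box of volume $\nu\delta^d$. Over all cells, such points have probability at most $1/4$. Thus
$$\int pD_1^2\,dx\ge\nu^2h^2/2.\tag{11}$$

By Lemma 8,
$$\langle B(w^\circ,\mathcal C),\psi\rangle=\lambda\tau_G\int p\,(e^X-1)\,dx,$$
where
$$X=\log\frac{\psi(x+D)}{\psi(x)}=2\gamma tD_1-2\gamma\,x\cdot D-\gamma|D|^2.$$
From (1), $\int pD_1=\int u\,\partial_1p$ and $\int p\,x\cdot D=\int u\operatorname{div}(px)$. With constants independent of $t$, it follows that
$$\int pX\,dx\ge-Cth^2,\qquad X^2\ge2\gamma^2t^2D_1^2-Ch^2\quad\text{on }[0,1]^d.$$
If $h$ is small in terms of $t$, then $|X|\le1$ on the cube, so $e^X-1\ge X+X^2/3$. Using (11),
$$\int p\,(e^X-1)\,dx\ge\Big(\frac{\gamma^2\nu^2}3t^2-Ct\Big)h^2.$$
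Fix $t$ so that the bracket is at least 1, and then fix $\delta_0$. Since $\|\psi\|=1$, (10) gives $\|b\|\ge\lambda\tau_Gh^2/2$ for all large $m$. Lemma 1(i) finishes the proof. □

With $A$ large enough, Theorem 10 includes the online construction under every ordering of the data.

## Conclusion

For the Gaussian kernel and sufficiently large samples from class densities of bounded variation, the $O(\delta)$ gap of CSVRG improves to $O(\delta^4)$ without any change to the algorithm. For Lipschitz class densities we identified the leading constant. Label-blind convex schemes cannot improve the worst-case order on smooth distributions. Neither can label-aware $\delta$-coverages of size $O(\delta^{-d})$ under the nearest-point rule.

These results describe fine coverages in a fixed dimension. Their constants depend on $d$, $\gamma$ and $\lambda$, so they do not predict the accuracy of coarse coverages of high-dimensional data. The best order for unrestricted label-aware coresets under the nearest-point rule remains open.
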